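# Uniform Domination of Optimally Tuned Kernels in Univariate Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a univariate kernel density estimator (KDE) can be outperformed by a single data-driven estimator at all of its bandwidths and at every square-integrable density. For regular kernels on the real line, large samples and bandwidths in any polynomial range, this is possible if and only if the kernel is not positive definite. It is thus possible for the Epanechnikov kernel and impossible for the Gaussian kernel. For positive data, it is possible for the generalised exponential (GE) KDE and impossible for the gamma KDE. Our dominating estimator is a probability density, improves even on the bandwidth that minimises the realised error, and inherits the convergence rate of any chosen competitor at bounded densities, up to a nearly parametric remainder. We also find the sharp constant in the guaranteed improvement. For the GE KDE, it is about 17% of the asymptotic integrated variance.

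## 1 Introduction

Kernel density estimation goes back to Rosenblatt (1956) and Parzen (1962). Suppose that $X_1,\ldots,X_n$ are independent, with law $P$ and density $f$ on $\mathcal X=\mathbb R$ or $\mathcal X=(0,\infty)$. The KDEs considered here are
$$
\widehat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,z)=\frac1b\,k\Big(\frac xb,\frac zb\Big),
$$
where $b$ is the bandwidth. On the real line, $k(x,z)=\kappa(x-z)$ for a probability density $\kappa$ with Fourier transform $\lambda(t)=\mathcal F\kappa(t)=\int e^{itx}\kappa(x)dx$. We call $\kappa$ *regular* if it is Lipschitz and
$$
\kappa(x)+|\kappa'(x)|\le C(1+|x|)^{-4},\qquad |\lambda(t)|+|\lambda'(t)|\le C(1+t^2)^{-1}.
$$
The Gaussian, Laplace, logistic, triangular, Epanechnikov and biweight kernels are regular. The first four are *positive definite*, meaning that $\lambda$ is real and nonnegative. The last two are not.

Many asymmetric kernels are available for positive data; see Scaillet (2004) and Hoffmann and Jones (2015). The gamma kernel of Chen (2000) and the first GE kernel of Craig and Barreto-Souza (2026) are, respectively,
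$$
k(x,z)=\frac{z^xe^{-z}}{\Gamma(x+1)}\qquad\text{and}\qquad k(x,z)=e^{x-z}(1-e^{-z})^{e^x-1},\qquad x,z>0.
$$
Away from the origin, the GE kernel behaves like the regular Gumbel kernel. In the GE case we therefore write $\kappa(x)=\exp(x-e^x)$ and $\lambda(t)=\Gamma(1+it)$. Here $\|\kappa\|^2=1/4$, where $\|\cdot\|$ denotes the $L^2$ norm.

Craig and Barreto-Souza argue for keeping a range of kernels, and the best kernel in their simulations changes with the density. This raises the question of which kernels are needed, and which could be replaced by another method with no loss at any density, however well their bandwidth is tuned.

To make this precise, let $\mathcal D$ be the set of all square-integrable densities on $\mathcal X$, and write $\mathrm{ISE}(g)=\|g-f\|^2$ and $\mathrm{MISE}(g)=\mathbb E\,\mathrm{ISE}(g)$. We say that a KDE is *uniformly dominated* if, for every $A\ge1$ and all large $n$, there is an estimator $\widetilde f$ with
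$$
\mathrm{MISE}(\widetilde f)<\mathrm{MISE}(\widehat f_b)\qquad\text{for all } f\in\mathcal D\text{ and all } b\in[n^{-A},n^A].
$$
The required sample size may not depend on $f$. Some restriction on $b$ is unavoidable (Remark 3.3).

The closest earlier result is due to Cline (1988). He proved that a convolution kernel is admissible among kernels exactly when $0\le\lambda\le1$. His improved kernel must be given the same bandwidth, so it does not provide an estimator that competes with the unknown best bandwidth. Stone (1984), Rigollet (2006) and Rigollet and Tsybakov (2007) showed that data-driven procedures approach the best KDE, up to a factor $1+o(1)$ or a positive remainder. Such bounds leave the sign of the difference undetermined. Hall and Marron (1987) gave lower bounds on the cost of bandwidth selection, but only for procedures that are themselves KDEs. Minimax results, such as those of Ouimet (2026) for the gamma KDE, compare only worst-case risks.

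This paper settles the question for regular kernels and for the two asymmetric kernels above. The answer involves the constant
$$
\theta=\frac{\int\mu(t)^2dt}{\int|\lambda(t)|^2dt},\qquad \mu=(1-|1-\lambda|)_+ .
$$
We have $\mu\le|\lambda|$, with equality exactly where $\lambda\in[0,1]$. Hence $\theta\le1$, with equality if and only if $\kappa$ is positive definite. For the GE kernel $\theta<1$, and numerical integration gives $\theta\approx0.83$. Our results are the following.

* A KDE with a regular kernel is uniformly dominated if and only if its kernel is not positive definite.
* The GE KDE is uniformly dominated, and the gamma KDE is not.
* For regular and GE kernels, one estimator saves $\{1-\theta-o(1)\}\|\kappa\|^2/(nb)$ at all bandwidths and densities at once. The constant $1-\theta$ cannot be increased.

The remaining sections are arranged as follows. Section 2 establishes bounds for the GE kernel and for regular kernels that need no smoothness of $f$. Section 3 constructs the dominating estimator. Section 4 proves the impossibility results and the sharpness of the constant, and Section 5 concludes.

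## 2 Generalised exponential and regular kernels

Throughout, $c$ and $C$ are positive constants that do not depend on $f$, $b$ or $n$. Functions on $\mathcal X$ are extended by zero, but their derivatives are taken inside $\mathcal X$. We identify a kernel with its integral operator. Thus $\widehat f_b=K_bP_n$, where $P_n$ is the empirical measure, and $K_b^*v(z)=\langle v,K_b(\cdot,z)\rangle$. We write $Pv=\int v\,dP$.

A regular kernel has finite positive variance and satisfies $|\lambda(t)|<1$ for $t\ne0$. Hence, for some $c_0>0$,
$$
|\lambda(t)|\le(1+c_0t^2)^{-1}.\tag{1}
$$

**Lemma 2.1.** *Let $k$ be the GE kernel. Put $r=r(z)=-\log(1-e^{-z})$ and $\Delta_z=k(\cdot,z)-\kappa(\cdot-z)$. For $x,z>0$ and each integer $s\ge1$:*

1. *$k(x,z)\le e^{1-|x-z|}$, and $e^{-z}/3\le1-\int_0^\infty k(x,z)dx\le e^{-z}$;*
2. *$\int_{\mathbb R}|\Delta_z|\le Ce^{-z}$, and the Sobolev norm of $\Delta_z$ satisfies $\|\Delta_z\|_{H^s(0,\infty)}\le C_s(1+r)^se^{-z}$;*
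3. *$|x\partial_xk+z\partial_zk|\le C(1+r)$.*

*Proof.* Put $p=e^{-z}$, so that $p+p^2/2\le r\le p/(1-p)$. We have
$$
k(x,z)=e^{x-z}\exp\{-r(e^x-1)\}=\frac{pe^r}{r}\,\kappa(x+\log r).\tag{2}
$$
The first form gives $k(x,z)\le e\,\kappa(x-z)\le e^{1-|x-z|}$ and $\int_0^\infty k(x,z)dx=p/r$. This proves part 1.

For $z\ge1$, the functions $pe^r/r-1$ and $z+\log r$, and their derivatives, are $O(e^{-z})$. Parts 2 and 3 then follow from the second form in (2), because $\kappa$ is a Schwartz function and $\int_{-\infty}^0\kappa(x-z)dx\le e^{-z}$.

For $z<1$, we have $r>0.4$ and $z|r'(z)|\le1$. The first form gives
$$
|\partial_x^jk|\le C_j(1+r)^je^{(j+1)x}\exp\{-0.4(e^x-1)\},\qquad |z\partial_zk|\le e^xk,
$$
and parts 2 and 3 follow again. ∎

From now on, let $s=1$ for a regular kernel and $s=100$ for the GE kernel. Divide $\mathcal X$ into the cells $I_j=[jb,(j+1)b)\cap\mathcal X$, and define
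$$
q_b=\max_jP(I_j),\qquad N_b(v)^2=b\sum_j\sup_{I_j}v^2,\qquad [v]_b^2=\frac1{2\pi}\int\frac{|\mathcal Fv(t)|^2}{(1+b^2t^2)^s}\,dt .
$$
Clearly $[v]_b\le\|v\|$. The fundamental theorem of calculus on each cell gives
$$
N_b(v)^2\le2\|v\|^2+b^2\|v'\|^2.\tag{3}
$$

Write $\beta_b=f-K_bf$. The first part of the next lemma says that a density with substantial mass in one cell must have a large bias at low frequencies. This takes the place of the usual assumption that $f$ is bounded.

**Lemma 2.2.** *For a regular kernel or the GE kernel, the following hold.*

1. *$[\beta_b]_b^2\ge c\,q_b^{15}/b$ for every $f\in\mathcal D$.*
2. *For $v\in L^2(\mathcal X)$, a regular kernel satisfies $N_b(K_b^*v)\le C[v]_b$. For the GE kernel, if the suprema in $N_b$ are restricted to $z\ge\zeta>0$, then $N_b(K_b^*v)\le C\{1+r(\zeta/b)\}^s[v]_b$.*

*Proof.* By rescaling we may take $b=1$, and we drop the subscript. Let $\varphi=\mathcal Ff$. Then
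$$
\int_{-1}^1|\varphi|^2\ge\int_{-1}^1(1-|t|)|\varphi(t)|^2dt=\mathbb E\,\frac{2\{1-\cos(X_1-X_2)\}}{(X_1-X_2)^2}\ge0.9\,q^2 .
$$
The set $|t|\le q^2/5$ contributes at most $0.4q^2$ to the first integral. By (1), $|1-\lambda(t)|\ge ct^2$ on $[-1,1]$. Therefore
$$
\int_{-1}^1|(1-\lambda)\varphi|^2\ge cq^{10}.
$$
This proves part 1 for regular kernels, for which $\mathcal F\beta=(1-\lambda)\varphi$.

For the GE kernel, put $y=\mathbb Ee^{-X_1}$. Lemma 2.1(2) gives $|\mathcal F\beta-(1-\lambda)\varphi|\le Cy$. The same conclusion thus holds if $y\le c'q^5$, with $c'$ a small constant. Suppose instead that $y>c'q^5$. By Lemma 2.1(1), $\mathcal F\beta(0)\ge y/3$ and
$$
|\mathcal F\beta(t)-\mathcal F\beta(0)|\le|t|\,\mathbb E\Big\{X_1e^{-X_1}+\int|x-X_1|\,k(x,X_1)dx\Big\}\le C|t|.
$$
Hence $\int_{-1}^1|\mathcal F\beta|^2\ge cy^3\ge cq^{15}$.

For part 2, we have $|\lambda(t)|\le C(1+t^2)^{-s}$ in both cases. The function $z\mapsto\langle v,\kappa(\cdot-z)\rangle$ therefore has $H^1$ norm at most $C[v]$, and (3) applies. In the GE case there is a further term $\langle v,\Delta_z\rangle$. Since $v$ vanishes on the negative half-line, we may replace $\Delta_z$ there by a Sobolev extension of its restriction to $(0,\infty)$. This gives $|\langle v,\Delta_z\rangle|\le C[v](1+r)^se^{-z}$. Summing the squares over the cells completes the proof. ∎

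## 3 An alternative estimator that beats every bandwidth

We first correct each $\widehat f_b$ by adding a smoothed residual, as in twicing (Stuetzle and Mittal, 1979). The smoother is chosen so that the bias is acted on by a contraction while the variance falls, an idea that comes from Cohen (1966) and Cline (1988). We then combine the corrected estimators by $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2017). The main work is to show that the correction pays for the aggregation at every density.

**Theorem 3.1.** *Let $\widehat f_b$ be the GE KDE or a KDE with a regular kernel. Fix $A,D\ge1$ and $\varepsilon>0$. Put $m=\lceil n/\log n\rceil$, and let $\check f$ be any $L^2$-valued estimator based on $X_1,\ldots,X_{n-m}$. Define*
$$
\mathcal O=\inf_{n^{-A}\le b\le n^A}\Big\{\mathrm{ISE}(\widehat f_b)-(1-\theta-\varepsilon)\frac{\|\kappa\|^2}{nb}\Big\}.
$$
*There are constants $n_0$ and $C$, depending only on the kernel, $A$, $D$ and $\varepsilon$, and an estimator $\widetilde f$ that is always a probability density on $\mathcal X$, such that for all $n\ge n_0$ and all $f\in\mathcal D$:*

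1. *$\mathrm{ISE}(\widetilde f)\le\mathcal O$ with probability at least $1-n^{-D}$;*
2. *$\mathrm{MISE}(\widetilde f)\le\mathbb E\,\mathcal O$;*
3. *if $f\le\log n$, then $\mathrm{MISE}(\widetilde f)\le\mathrm{MISE}(\check f)+C(\log n)^3/n$.*

*In particular, the KDE is uniformly dominated whenever $\theta<1$.*

*Proof.* Put $B=D+3A+2$, $\ell=10B\log n$, $R=n^{1/100}$ and $\zeta=n^{-5B}$. The symbol $\Lambda$ denotes a quantity of the form $C(\log n)^C$, which may change from line to line. All $o(\cdot)$ terms are uniform in $f$ and in $b\in[n^{-A},n^A]$. In the GE case, the suprema in $N_b$ are restricted to $z\ge\zeta$; note that $r(\zeta/b)\le C\log n$.

*Step 1: the corrected kernel.* For $t\neq0$, let $u_*=(1-\mu)/(1-\lambda)$. Then
$$
|u_*|\le1,\qquad u_*(-t)=\overline{u_*(t)},\qquad 1-u_*\in L^2,\qquad 1-u_*(1-\lambda)=\mu .
$$
Replace $u_*$ by $1$ outside a large symmetric interval. Convolve the result with a narrow, even, smooth probability density of compact support, and multiply by $1-\tau(1+t^2)^{-s}$ with $\tau>0$ small. This gives a smooth function $u$, as close to $u_*$ in $L^2$ as we wish, with
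$$
|u(t)|^2\le1-\tau(1+t^2)^{-s},\qquad |1-u(t)|+|u''(t)|\le C(1+t^2)^{-s}.\tag{4}
$$
Define $w$ by $\mathcal Fw=1-u$. It is real, belongs to $H^s(\mathbb R)$, and satisfies $|w(x)|\le C(1+|x|)^{-2}$. The function $\kappa_1=\kappa+w-w*\kappa$ has transform $1-u(1-\lambda)$, so we can fix $u$ such that
$$
\|\kappa_1\|^2\le(\theta+\varepsilon/4)\|\kappa\|^2.\tag{5}
$$

Let $W_b$ be convolution with $b^{-1}w(\cdot/b)$, followed by restriction to $\mathcal X$. Set
$$
L_b=K_b+W_b-W_bK_b .
$$
Its kernel satisfies
$$
|L_b(x,z)|\le Cb^{-1}(1+|x-z|/b)^{-2}.\tag{6}
$$
By (3) and (4), the quantities $N_b(W_b^*v)$, $\|W_b^*v\|$ and $\|W_bv\|$ are at most $C[v]_b$. Also $f-L_bf=\beta_b-W_b\beta_b$. Lemma 2.2(2), (4) and Plancherel's identity now give
$$
N_b(K_b^*v)+N_b(L_b^*v)\le\Lambda[v]_b,\tag{7}
$$
$$
\|f-L_bf\|^2\le\|\beta_b\|^2-\tau[\beta_b]_b^2,\qquad [f-L_bf]_b\le C[\beta_b]_b .\tag{8}
$$

*Step 2: the estimator.* Let $P'$ and $P''$ be the empirical measures of the first $n-m$ and the last $m$ observations. Let $\mathcal B$ be a grid in $[n^{-A},n^A]$ with spacing $n^{-B}$. For $b\in\mathcal B$, define
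$$
g_b=L_bP',\qquad \widehat Q_b=\max_jP'(I_j)+n^{-1/3},\qquad \mathrm{pen}(b)=\frac{R^3\widehat Q_b}{nb}+\frac{\rho_b^2}{R^2}.
$$
Here $\rho_b^2=1/(nb)$ for the GE kernel, while for a regular kernel
$$
\rho_b^2=\frac1{2\pi}\int_{|bt|>R}b^2t^2|\mathcal Fg_b(t)|^2dt .
$$
Let $g_0$ be the $L^2$ projection of $\check f$ onto the closed convex set $\{g:0\le g\le\log n,\ \int g\le1\}$. With $d_b=g_0-g_b$, put
$$
E_b=2\sqrt{\frac{\ell P''d_b^2}{m}}+\frac{4\ell\|d_b\|_\infty}{m},\qquad 
\mathrm{pen}(0)=\max_{b\in\mathcal B}\Big\{2E_b-\tfrac12\|d_b\|^2-\mathrm{pen}(b)\Big\}_+ .
$$

Write $S(g)=\|g\|^2-2Pg=\mathrm{ISE}(g)-\|f\|^2$ and $\widehat S(g)=\|g\|^2-2P''g$. For a probability vector $\alpha$ on $\mathcal B\cup\{0\}$, let $g^\alpha=\sum_j\alpha_jg_j$. Choose $\widehat\alpha$ to minimise
$$
\widehat S(g^\alpha)+\frac12\sum_j\alpha_j\|g_j-g^\alpha\|^2+\sum_j\alpha_j\,\mathrm{pen}(j),\tag{9}
$$
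and put $\bar g=g^{\widehat\alpha}$.

We obtain $\widetilde f$ from $\bar g$ by three operations. In the GE case only, add $n^{2B}\mathbf 1_{(0,\zeta)}$. Next, project onto $\{g\ge0,\ \int g\le1\}$. Finally, spread any missing mass uniformly over $(0,n^B)$. The projection cannot increase the ISE, and the last operation increases it by at most $3n^{-B}$. Let $p_0=P\{(0,\zeta)\}$ in the GE case and $p_0=0$ otherwise. For every sample,
$$
S(\widetilde f)\le S(\bar g)+Cn^{-B}-2n^{2B}p_0 .\tag{10}
$$

*Step 3: two reductions.* The functions $\bar g$, $g_j$ and $\widehat f_b$ have supremum norms $O(n^A)$ and $L^1$ norms $O(1)$. Their values of $S$ are therefore $O(n^A)$.

If $p_0\ge n^{-B}$, then (10) proves parts 1 and 2 outright. This case cannot occur when $f\le\log n$.

If $p_0<n^{-B}$ in the GE case, we can couple the sample with one from $f$ conditioned on $[\zeta,\infty)$, so that the two agree with probability at least $1-n^{1-B}$. This change of density alters the values of $S$ just listed by $O(n^{A-B})$. In Steps 4 and 5 we may therefore assume, in the GE case, that $f$ vanishes on $(0,\zeta)$. The bound in part 3 then becomes $f\le2\log n$.

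By regularity or Lemma 2.1(3), we now have $\|\partial_b\widehat f_b\|_\infty\le\Lambda b^{-2}$. Moving $b$ to the nearest grid point thus changes $\mathrm{ISE}(\widehat f_b)$ by at most $\Lambda n^{2A-B}$. All errors in this step are $o(n^{-A-1})$, and hence $o(1/(nb))$. It suffices to treat $b\in\mathcal B$.

*Step 4: the gain from the correction.* We use two concentration inequalities.

Bernstein's inequality states that, for a bounded $v$ and the empirical measure $P_\nu$ of $\nu$ observations, with probability at least $1-2e^{-x}$,
$$
|(P_\nu-P)v|\le\sqrt{2xPv^2/\nu}+x\|v\|_\infty/\nu .\tag{11}
$$

Next, let $\xi_1,\ldots,\xi_\nu$ be independent, identically distributed, centred elements of a separable Hilbert space. Suppose that $\|\xi_i\|\le M$ and that $\mathbb E\langle v,\xi_i\rangle^2\le\varsigma^2\|v\|^2$ for all $v$. Put $U=\|\nu^{-1}\sum_i\xi_i\|$. The inequality of Talagrand (1996; see also Klein and Rio, 2005) gives, with probability at least $1-2e^{-x}$,
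$$
|U-\mathbb EU|\le C\Big\{\sqrt{x(\varsigma^2+M\,\mathbb EU)/\nu}+Mx/\nu\Big\}.\tag{12}
$$
Integrating this tail bound controls $\mathrm{Var}(U)$, so for $x\ge1$ the centring $\mathbb EU$ may be replaced by $(\mathbb EU^2)^{1/2}$.

We apply (11) and (12) with $x=\ell$ at most $O(n^{4B})$ times. Put $Q_b=q_b+n^{-1/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $Q_b/2\le\widehat Q_b\le2Q_b$ for all $b$, except with probability at most $2\exp(-cn^{1/3})$. All the bounds below therefore hold together with probability at least $1-n^{-B}$.

Define
$$
\omega_b^2=\frac{Q_b}{nb},\qquad V_b=[\beta_b]_b^2+\frac1{nb}.
$$
The key comparison is
$$
\omega_b^2\le Cn^{-1/20}V_b .\tag{13}
$$
This is immediate if $q_b\le n^{-1/20}$. Otherwise Lemma 2.2(1) gives $[\beta_b]_b^2\ge cn^{-3/4}/b$, while $\omega_b^2\le2/(nb)$.

For any $v$, we have $Pv^2\le q_bN_b(v)^2/b$, and $|v|\le N_b(v)/\sqrt b$ holds $P$-almost surely. Thus (11) gives, for a fixed $v$ and for $P_\nu$ equal to $P_n$, $P'$ or $P''$,
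$$
|(P_\nu-P)v|\le\Lambda\,\omega_bN_b(v).\tag{14}
$$

Now expand
$$
\mathrm{ISE}(\widehat f_b)=\|\beta_b\|^2-2(P_n-P)K_b^*\beta_b+U^2,\qquad U=\|K_b(P_n-P)\| .
$$
By (7), (13) and (14), the middle term is $o(V_b)$.

For the last term, (7) gives $P(K_b^*v)^2\le\Lambda q_b\|v\|^2/b$. In particular, $\|K_bf\|^2\le\Lambda q_b/b$. We apply (12) with $\varsigma^2=\Lambda q_b/b$, $M=Cb^{-1/2}$ and $\mathbb EU\le C(nb)^{-1/2}$, and obtain
$$
|U-(\mathbb EU^2)^{1/2}|\le\Lambda\omega_b .
$$
The quantity $b\|K_b(\cdot,z)\|^2$ equals $\|\kappa\|^2$ for a regular kernel. For the GE kernel it is bounded, and by Lemma 2.1 it equals $\|\kappa\|^2+o(1)$ when $z\ge b\log n$. The remaining values of $z$ have probability $O(q_b\log n)$. Hence
$$
\mathbb EU^2=\frac{\mathbb E\|K_b(\cdot,X_1)\|^2-\|K_bf\|^2}{n}=\frac{\|\kappa\|^2}{nb}+o(V_b),
$$
and so
$$
\mathrm{ISE}(\widehat f_b)=\|\beta_b\|^2+\frac{\|\kappa\|^2}{nb}+o(V_b).\tag{15}
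$$

The same argument applies to $g_b$. Indeed, $n-m\sim n$, bound (7) covers $L_b$, and $b\|L_b(\cdot,z)\|^2$ is bounded. This last quantity equals $\|\kappa_1\|^2$ for a regular kernel, and tends to $\|\kappa_1\|^2$ as $z/b\to\infty$ for the GE kernel. Using both parts of (8), we obtain
$$
\mathrm{ISE}(g_b)\le\|\beta_b\|^2-\tau[\beta_b]_b^2+\frac{\|\kappa_1\|^2}{nb}+o(V_b).\tag{16}
$$

*Step 5: the cost of aggregation.* We first show that
$$
\mathrm{pen}(b)=o(V_b).\tag{17}
$$
By (13), it is enough to show that $\rho_b^2\le\Lambda V_b$. This is trivial for the GE kernel. For a regular kernel, $\rho_b$ is a Hilbert seminorm of $g_b$. The same seminorm of $L_bf$ is at most $C[\beta_b]_b$, because $|\mathcal F\kappa_1(t)|\le C(1+t^2)^{-1}$ and $|1-\lambda(t)|\ge1/2$ for $|t|>R$. Each $L_b(\cdot,z)$ has seminorm at most $Cb^{-1/2}$. By (12), the seminorm of $g_b-L_bf$ is then at most $\Lambda(nb)^{-1/2}$. This proves (17).

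Next, let $b\le b'$ belong to $\mathcal B$, and put $d=g_b-g_{b'}$. We claim that
$$
b\|d'\|\le R\|d\|+\rho_b+\rho_{b'} .\tag{18}
$$
For a regular kernel, this follows by splitting the Fourier integral at $|t|=R/b$. For the GE kernel, we use the Landau–Kolmogorov inequality on the half-line,
$$
b\|d'\|\le R\|d\|+C_sR^{1-s}b^s\|d^{(s)}\| .
$$
Lemma 2.1 and $w\in H^s$ give $b^s\|g_b^{(s)}\|\le\Lambda b^{-1/2}$, and likewise for $b'$. Since $\Lambda R^{-99}\le n^{-1/2}$ for large $n$, (18) follows.

Apply (14) to $d$, conditionally on the first $n-m$ observations. With (3) and (18), this gives
$$
2|(P''-P)d|\le\Lambda\omega_b(R\|d\|+\rho_b+\rho_{b'})\le\tfrac12\|d\|^2+R^{-2}(\rho_b^2+\rho_{b'}^2)+\Lambda R^2\omega_b^2 .
$$
Consequently, for large $n$ and all $i,j\in\mathcal B$,
$$
2|(P''-P)(g_j-g_i)|\le\tfrac12\|g_j-g_i\|^2+\mathrm{pen}(i)+\mathrm{pen}(j).\tag{19}
$$

For the index $0$, apply (11) conditionally to $d_b^2$. This gives
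$$
|(P''-P)d_b^2|\le\tfrac12Pd_b^2+2\ell\|d_b\|_\infty^2/m .
$$
Combining this with (11) for $d_b$, we get
$$
|(P''-P)d_b|\le E_b\le3\sqrt{\ell Pd_b^2/m}+7\ell\|d_b\|_\infty/m .
$$
The first inequality and the definition of $\mathrm{pen}(0)$ extend (19) to all $i,j\in\mathcal B\cup\{0\}$. By (6), $\|d_b\|_\infty\le\log n+C\widehat Q_b/b$. If $f\le2\log n$, then also $Pd_b^2\le2\|d_b\|^2\log n$, and the second inequality yields
$$
\mathrm{pen}(0)\le C(\log n)^3/n .\tag{20}
$$

The criterion (9) equals $\frac12\|g^\alpha\|^2$ plus a linear function of $\alpha$. Its value at the vertex $i$ therefore exceeds its minimum by at least $\frac12\|g_i-\bar g\|^2$. This reads
$$
\widehat S(\bar g)+\sum_j\widehat\alpha_j\Big\{\tfrac12\|g_j-g_i\|^2+\mathrm{pen}(j)\Big\}\le\widehat S(g_i)+\mathrm{pen}(i).
$$
Since $S(g)=\widehat S(g)+2(P''-P)g$, inequality (19) gives
$$
\mathrm{ISE}(\bar g)\le\mathrm{ISE}(g_i)+2\,\mathrm{pen}(i)\qquad\text{for all } i\in\mathcal B\cup\{0\}.\tag{21}
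$$

*Step 6: conclusion.* By (5), (15), (16), (17) and (21),
$$
\mathrm{ISE}(\bar g)\le\mathrm{ISE}(\widehat f_b)-(1-\theta-\varepsilon/4)\frac{\|\kappa\|^2}{nb}-\tau[\beta_b]_b^2+o(V_b).
$$
Together with (10) and Step 3, this proves part 1 with $\varepsilon/2$ in place of $\varepsilon$, outside an event of probability at most $2n^{1-B}$.

On the exceptional event, $\mathrm{ISE}(\widetilde f)$ exceeds $\mathcal O$, and also $\mathrm{ISE}(g_0)$, by at most $Cn^A$. That event therefore contributes $o(n^{-A-1})$ to the expected differences. The spare $\varepsilon/2$ absorbs this contribution, which proves part 2.

Part 3 follows from (20) and from (21) with $i=0$, because $\mathrm{ISE}(g_0)\le\mathrm{ISE}(\check f)$ when $f\le\log n$. ∎

**Remark 3.2.** (Selectors and rates) The infimum in $\mathcal O$ is taken sample by sample. When $\varepsilon<1-\theta$, the same $\widetilde f$ therefore improves on the KDE under every bandwidth selector with values in $[n^{-A},n^A]$, including selectors that know $f$.

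Now take for $\check f$ the projection estimator on piecewise polynomials of degree less than $j$, with cells of length $n^{-1/(2j+1)}$. Part 3 gives $\mathrm{MISE}(\widetilde f)=O(n^{-2j/(2j+1)})$ for every density in $H^j(\mathcal X)$. By comparison, the expansions of Craig and Barreto-Souza lead to the order $n^{-2/3}$ for the GE KDE.

**Remark 3.3.** (Range of bandwidths) No nonzero estimator is as good as $\widehat f_b$ for all $b>0$ and all $f\in\mathcal D$. If $\widetilde f$ were, then letting $b\to\infty$ would give $\mathrm{MISE}(\widetilde f)\le\|f\|^2$ on $\mathcal D$.

Take $f=pf_0+(1-p)T^{-1}\mathbf 1_{(0,T)}$ with $f_0\in\mathcal D$. Let $a_J^2$ be the mean of $\|\widetilde f\|^2$, given that exactly the observations indexed by $J$ come from $f_0$. It does not depend on $p$, and the Cauchy–Schwarz inequality gives
$$
\sum_Jp^{|J|}(1-p)^{n-|J|}a_J(a_J-2\|f\|)\le0 .
$$
Taking $p=1/2$ shows that the $a_J$ stay bounded as $T\to\infty$. We pass to subsequential limits, and $\|f\|$ becomes $p\|f_0\|$. For small $p$ every term is then nonnegative, so all the limits vanish. The case $J=\{1,\ldots,n\}$ gives $\widetilde f=0$ almost surely under $f_0$.

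## 4 Positive definite and gamma kernels

We show that a KDE with a positive definite kernel can lie within $o(1/n)$, in mean squared distance, of a Bayes estimator. Two nearby bandwidths then correspond to two priors that the data cannot separate. Gaussian priors matched to a linear filter go back to Pinsker (1980), and the integration by parts below is the one behind the van Trees inequality (Gill and Levit, 1995).

Let $e_j(x)=\sqrt2\sin(\pi jx)\mathbf 1_{[0,1]}(x)$ for $j\ge1$. Fix $h\in(0,1/2)$ and numbers $a_j$ with
$$
0\le a_j\le\frac{1-h}{1+c_0j^2h^2}.
$$
Define a prior $\Pi$ on $\mathcal D$ by
$$
f=\frac{\psi^2}{1+\|Z\|^2},\qquad\psi=e_1+Z,\qquad Z=\sum_{j\ge2}z_je_j,\qquad z_j\sim N\Big(0,\frac{a_j}{4n(1-a_j)}\Big),
$$
with independent $z_j$. Let $f_\Pi$ be the posterior mean of $f$, and let $\mathbb E_\Pi$ average over both the prior and the sample.

**Lemma 4.1.** *Let $\kappa$ be an even, possibly signed, kernel with integral one. Suppose that $|\kappa(x)|\le C(1+|x|)^{-4}$ and $0\le\lambda(t)\le(1+c_0t^2)^{-1}$. Put $\sigma^2=n^{-1}h^{-3/2}$. For $b\in[h,2h]$ and $\lambda_j=\lambda(\pi jb)$,*
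$$
\mathbb E_\Pi\|\widehat f_b-f_\Pi\|^2\le C\Big\{h^4+\sigma^4+\frac1n\sum_{j\ge1}\frac{(\lambda_j-a_j)^2}{1-a_j}\Big\}.
$$
*Indices with $a_j=(1-h)\lambda_j$ may be omitted from the sum.*

*Proof.* We have
$$
\frac1n\sum_j\frac{a_j}{1-a_j}\le\frac1n\sum_j\frac1{h+c_0j^2h^2}\le C\sigma^2 .
$$
Indices with $a_j=(1-h)\lambda_j$ thus contribute at most $Ch^2\sigma^2\le C(h^4+\sigma^4)$, which justifies the last sentence of the lemma. Gaussian moments give $\mathbb E_\Pi\|Z\|^2\le C\sigma^2$ and $\mathbb E_\Pi(\|Z\|^4+\|Z^2\|^2)\le C\sigma^4$. Hence
$$
f=\frac{e_1^2}{1+\|Z\|^2}+2e_1Z+\varrho,\qquad\mathbb E_\Pi\|\varrho\|^2\le C\sigma^4 .\tag{22}
$$

Put $z_1=0$ and
$$
Y_j=a_j(P_n-P)(e_j/\psi)-2(1-a_j)z_j .
$$
Let $j\ge2$ and $a_j>0$. Since $P(e_j/\psi)=z_j/(1+\|Z\|^2)$, the logarithmic derivative in $z_j$ of the joint density of $z_j$ and the sample, given the other coefficients, is $2nY_j/a_j$. Integrating over $z_j$ gives
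$$
\mathbb E_\Pi(Y_j\mid X_1,\ldots,X_n)=0 .
$$
If $a_j=0$, then $Y_j=0$. For $j=1$ we have $Y_1=-a_1(P_n-P)(Z/\psi)$, so $\mathbb E_\Pi Y_1^2\le C\sigma^2/n\le C\sigma^4$. The series $Y=\sum_jY_je_j$ converges in mean square, and Jensen's inequality yields
$$
\mathbb E_\Pi\|\widehat f_b-f_\Pi\|^2\le2\,\mathbb E_\Pi\|\widehat f_b-f-e_1Y\|^2+C\sigma^4 .\tag{23}
$$

Let $T$ and $T_a$ be the operators on $L^2[0,1]$ with eigenfunctions $e_j$ and eigenvalues $\lambda_j$ and $a_j$, respectively. The operator $T$ convolves the odd $2$-periodic extension of a function with $b^{-1}\kappa(\cdot/b)$. Thus
$$
T(x,z)=\sum_{i\in\mathbb Z}\{K_b(x,2i+z)-K_b(x,2i-z)\},\qquad x,z\in[0,1].
$$
For $x\in\mathbb R$ and $z\in[0,1]$, put
$$
G(x,z)=K_b(x,z)e_1(z)-e_1(x)T(x,z).
$$
The function $e_1$ is Lipschitz on $\mathbb R$ and vanishes at every image point $z'=2i\pm z$ other than $z$. The term of $G$ belonging to each $z'$, including $z'=z$, is therefore at most $C|x-z'||K_b(x,z')|$ in absolute value. The terms with $z'\ne z$ occur only for $x\in[0,1]$, where $|x-z'|\ge|x-z|$. Summing gives
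$$
|G(x,z)|\le C(1+|x-z|/h)^{-3}.
$$
So $G$ has operator norm $O(h)$, and $\iint G^2=O(h)$.

Given $Z$, the centred part of $\widehat f_b-f-e_1Y$ is
$$
\int\{K_b(\cdot,z)-e_1T_a(\cdot,z)/\psi(z)\}\,(P_n-P)(dz).
$$
Since $f\le\psi^2$, its mean squared norm is at most
$$
\frac1n\iint\{K_b(x,z)\psi(z)-e_1(x)T_a(x,z)\}^2dx\,dz\le\frac Cn\Big\{\frac{\|Z\|^2}h+h+\sum_j(\lambda_j-a_j)^2\Big\}.
$$
By (22), the conditional mean of $\widehat f_b-f-e_1Y$ is
$$
\frac{K_b(e_1^2)-e_1^2}{1+\|Z\|^2}+(K_b\varrho-\varrho)+2GZ+2e_1(T-T_a)Z .
$$
The first term has norm $O(h^2)$, because $e_1^2\in H^2(\mathbb R)$ and $|1-\lambda(t)|\le Ct^2$. The other three have mean squared norms at most $C\sigma^4$, $Ch^2\sigma^2$ and $Cn^{-1}\sum_j(\lambda_j-a_j)^2/(1-a_j)$.

Finally, $\sigma^2/(nh)\le\sigma^4$ and $h/n\le h^2\sigma^2$. Substituting in (23) completes the proof. ∎

**Theorem 4.2.** *Let $\widehat f_b$ be the gamma KDE or a KDE with a regular positive definite kernel. There is $c>0$ such that, for all large $n$, there are two bandwidths $b_1,b_2\in[n^{-1},1]$ for which every estimator $\widetilde f$ satisfies*
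$$
\max_{i=1,2}\ \sup_{f\in\mathcal D}\big\{\mathrm{MISE}(\widetilde f)-\mathrm{MISE}(\widehat f_{b_i})\big\}\ge\frac cn .
$$
*In particular, these KDEs are not uniformly dominated.*

*Proof.* Consider first a regular positive definite kernel, which is necessarily even. Let $\tau\in(0,1/2)$ and $\eta>0$ be small constants, to be chosen in that order. Put
$$
h=n^{-3/10},\qquad\delta=\eta\sqrt h,\qquad b_1=h,\qquad b_2=(1+\delta)h,\qquad\lambda_{ij}=\lambda(\pi jb_i).
$$
Then $h^4+\sigma^4=o(1/n)$.

Define $\Pi_1$ by $a_j=(1-h)\lambda_{1j}$. Define $\Pi_2$ by $a_j=(1-h)\lambda_{2j}$ when $\lambda_{1j}>\tau$, and by $a_j=(1-h)\lambda_{1j}$ otherwise. Lemma 4.1 gives
$$
n\sum_{i=1}^2\mathbb E_{\Pi_i}\|\widehat f_{b_i}-f_{\Pi_i}\|^2\le C\sum_{j:\lambda_{1j}\le\tau}(\lambda_{2j}-\lambda_{1j})^2+o(1)\le C\eta^2\chi(\tau)+o(1),\tag{24}
$$
where $\chi(\tau)=\int_{\{\lambda\le\tau\}}t^2\lambda'(t)^2dt$, and $C$ depends on neither $\tau$ nor $\eta$. The last inequality follows from the mean value theorem and the reverse Fatou lemma for the resulting Riemann sums. These are dominated because $|t\lambda'(t)|\le C/(1+|t|)$. Since $\lambda\ge0$, its derivative vanishes at each of its zeros. Hence $\chi(\tau)\to0$ as $\tau\to0$.

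The two Gaussian laws differ in at most $C_\tau/h$ coordinates. We have
$$
|t\lambda'(t)|\le C\min(t^2,1)\le C\{1-\lambda(t)\},
$$
so in each such coordinate the logarithms of the two variances differ by at most $C_\tau\delta$. The Kullback–Leibler divergence is thus at most $C_\tau\delta^2/h=C_\tau\eta^2$. By Pinsker's inequality, the common part $\Pi_1\wedge\Pi_2$ has mass at least $1/2$ once $\eta$ is small.

For every $f$,
$$
\mathbb E\|\widehat f_{b_1}-\widehat f_{b_2}\|^2\ge\frac1n\|K_{b_1}(\cdot,0)-K_{b_2}(\cdot,0)\|^2=\frac{\eta^2+o(1)}{2\pi n}\int t^2\lambda'(t)^2dt .
$$
Consequently, with $c_1>0$ independent of $\tau$ and $\eta$,
$$
n\int\mathbb E\|\widehat f_{b_1}-\widehat f_{b_2}\|^2\,d(\Pi_1\wedge\Pi_2)\ge c_1\eta^2+o(1).\tag{25}
$$

Let $\Delta$ be the maximum in the statement of the theorem. The posterior mean is an orthogonal projection, so
$$
\mathbb E_{\Pi_i}\|\widetilde f-f_{\Pi_i}\|^2\le\mathbb E_{\Pi_i}\|\widehat f_{b_i}-f_{\Pi_i}\|^2+\Delta .
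$$
It follows that
$$
\mathbb E_{\Pi_i}\|\widetilde f-\widehat f_{b_i}\|^2\le4\,\mathbb E_{\Pi_i}\|\widehat f_{b_i}-f_{\Pi_i}\|^2+2\Delta .
$$
Since $\|\widehat f_{b_1}-\widehat f_{b_2}\|^2\le2\sum_i\|\widetilde f-\widehat f_{b_i}\|^2$, bounds (24) and (25) give
$$
8n\Delta\ge\eta^2\{c_1-8C\chi(\tau)\}+o(1).
$$
Choosing $\tau$ small proves the result for regular kernels.

For the gamma kernel we change variables. Let $J=[1/2,3]$ and
$$
(\mathcal Tv)(x)=x^{-1/2}v(2\sqrt x-2)\mathbf 1_J(x).
$$
Draw the sample from $\mathcal Tf$, which is a density on $[1,9/4]$, with $f$ following either of the above priors for the Gaussian kernel. For $b\in\{b_1,b_2\}$, let $\widehat f_b$ be the Gaussian KDE of the points $2\sqrt{X_i}-2$, and let $\widehat\gamma_b$ be the gamma KDE with bandwidth $b^2$. We claim that, under either prior,
$$
\mathbb E_{\Pi_i}\|\widehat\gamma_b-\mathcal T\widehat f_b\|^2=o(1/n).\tag{26}
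$$

Put $H(x,z)=x\log(x/z)-x+z$, which is at least $(\sqrt x-\sqrt z)^2$. The gamma kernel with bandwidth $b^2$ is at most $b^{-2}e^{-H/b^2}$, so the contribution of $x\notin J$ is exponentially small. For $x\in J$ and $z\in[1,9/4]$, Stirling's formula shows that the kernels of $\widehat\gamma_b$ and $\mathcal T\widehat f_b$ are
$$
\frac{\{1+O(b^2)\}e^{-H(x,z)/b^2}}{\sqrt{2\pi b^2x}}\qquad\text{and}\qquad\frac{e^{-2(\sqrt x-\sqrt z)^2/b^2}}{\sqrt{2\pi b^2x}} .
$$
Since $H=2(\sqrt x-\sqrt z)^2+O(|x-z|^3)$, they differ by at most $C\exp\{-c(x-z)^2/b^2\}$. Their difference therefore has operator norm $O(h)$ and produces an integrated variance $O(h/n)$.

Both estimators have bias $O(h^2)$ on $J$ at the density $\mathcal T(e_1^2)$, which has a Lipschitz derivative. For $\widehat\gamma_b$, this holds because its kernel, as a density in $z$, has mean $x+b^2$ and variance $b^2(x+b^2)$. Moreover, $\mathbb E_{\Pi_i}\|f-e_1^2\|^2\le C\sigma^2$ by (22). The left side of (26) is thus $O(h/n+h^4+h^2\sigma^2)=o(1/n)$, as claimed.

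The posterior mean of $\mathcal Tf$ is $\mathcal Tf_{\Pi_i}$. The norm $\|\mathcal Tv\|$ is equivalent to the $L^2$ norm of $v$ on a fixed neighbourhood of $[0,1]$, outside which $\widehat f_b$ is exponentially small. By (26), bounds (24) and (25) therefore hold for the gamma KDE, with new constants independent of $\tau$ and $\eta$. The conclusion follows as before, for the bandwidths $b_1^2$ and $b_2^2$. ∎

Theorems 3.1 and 4.2 prove the characterisation stated in the Introduction. The same priors show that the constant in Theorem 3.1 is sharp, even against a single known bandwidth.

**Theorem 4.3.** *Let $\widehat f_b$ be the GE KDE or a KDE with a regular kernel, and let $b=n^{-2/5}$. Then*
$$
\lim_{n\to\infty}\ nb\ \sup_{\widetilde f}\ \inf_{f\in\mathcal D}\big\{\mathrm{MISE}(\widehat f_b)-\mathrm{MISE}(\widetilde f)\big\}=(1-\theta)\|\kappa\|^2 .
$$

*Proof.* The lower bound follows from Theorem 3.1(2). For the upper bound it suffices to treat regular kernels. Indeed, after translating the prior below to $[1,2]$, the GE KDE and the Gumbel KDE differ by an exponentially small amount in $L^2$, by Lemma 2.1.

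Let $\lambda_0$ be smooth, even and compactly supported, with $\lambda_0(0)=1$ and $0\le\lambda_0(t)\le(1+c_0t^2)^{-1}$. Define $\Pi$ by $h=b$ and $a_j=(1-h)\lambda_0(\pi jh)$. Now $h^2+\sigma^4=o(1/(nb))$.

Because $e_1\in H^1(\mathbb R)$, we have
$$
K_b(e_1e^{i\pi j\,\cdot})=\overline{\lambda(\pi jb)}\,e_1e^{i\pi j\,\cdot}+O(b)
$$
in $L^2$, uniformly in $j$. Also, $\|\sqrt2\,e_1\sin(\pi j\,\cdot+\phi)\|=1$ for every $j\ge2$ and every phase $\phi$. Hence
$$
\|e_1e_j-K_b(e_1e_j)\|=|1-\lambda(\pi jb)|+O(b),\qquad j\ge2 .
$$
Further, $\|e_1^2-K_b(e_1^2)\|=O(b)$, and the integrated variance has prior mean $\|\kappa\|^2/(nb)+O(1/n)$. Using (22), the independence of the $z_j$ and a Riemann sum, we find
$$
\mathbb E_\Pi\|\widehat f_b-f\|^2=\frac{1+o(1)}{2\pi nb}\int\Big\{|\lambda|^2+|1-\lambda|^2\frac{\lambda_0}{1-\lambda_0}\Big\}dt .
$$
The integrand is bounded because $|1-\lambda(t)|\le C|t|$.

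The same calculation applies to the kernel with transform $\lambda_0$, for which the integrand reduces to $\lambda_0$. By Lemma 4.1, that kernel attains the Bayes risk up to $o(1/(nb))$. The upper limit in the theorem is therefore at most
$$
\frac1{2\pi}\int\Big\{|\lambda|^2+|1-\lambda|^2\frac{\lambda_0}{1-\lambda_0}-\lambda_0\Big\}dt .
$$

The function $\mu$ is continuous and even, with $\mu(0)=1$ and $\mu\le(1+c_0t^2)^{-1}$. We may thus let $\lambda_0\to\mu$ pointwise. The integrands are dominated by $C/(1+t^2)$, and $|1-\lambda|=1-\mu$ wherever $\mu>0$. The limit is
$$
\frac1{2\pi}\int(|\lambda|^2-\mu^2)\,dt=(1-\theta)\|\kappa\|^2 .\qquad ∎
$$

## 5 Concluding remarks

Cline's condition was introduced to compare kernels at a common bandwidth. We have shown that, for regular univariate kernels, it also decides whether an optimally tuned KDE can be beaten at every density by an arbitrary estimator. The GE and gamma KDEs fall on opposite sides, although their kernels have similar shapes. The GE kernel keeps its Gumbel skewness as the bandwidth shrinks, whereas the gamma kernel becomes Gaussian.

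The threshold $n_0$ in Theorem 3.1 is uniform over all square-integrable densities, but the value produced by the proof is large. We make no claim about the sample sizes used in the simulations of Craig and Barreto-Souza.

Their second GE KDE is not covered, because it is singular at the boundary. Its shape parameter is at most $1/2$ for $x\le(2-2\log2)b$, and the squared kernel is then not integrable in $z$ near zero. Its MISE is consequently infinite whenever $f$ is bounded away from zero near the origin. Its interior limit, the centred Gumbel kernel, is regular and asymmetric, so Theorem 3.1 applies to that limit with $\theta<1$.
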